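# Federated Learning in Heterogeneous Networks with Retransmissions: The Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—When an uplink packet fails in federated learning (FL), the server can drop it and request a fresh update. It can also request a retransmission, which helps decoding but delivers an old update. We determine the best trade-off for smooth non-convex losses. Data weights, link qualities, power levels, resource budgets and the retransmission mechanism are arbitrary. We define a network index $\Gamma$ by a concave max-min program and prove that every algorithm needs $\Omega(\Gamma L\Delta/\epsilon)$ rounds, whatever its local training, user selection, power allocation and retransmission policy. An age-layered aggregation with one model-sized vector per packet attains this bound within a logarithmic factor on every network. On identical links, it attains the bound within a constant for Chase combining and for updates split into three or more segments. With unrestricted payloads, the bound on identical links is tight for every mechanism. For the standard mechanisms, the relevant delay is that of the luckiest packet rather than the mean delay. Moreover, every fixed retransmission limit can be polynomially slower than a mixture of limits.**

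***Index Terms*—Federated learning, wireless networks, hybrid ARQ, packet error rate, minimax complexity**

## I. Introduction

Machine learning models are increasingly trained on data that stay on mobile devices. In federated learning (FL) [2], a base station (BS) repeatedly broadcasts a model, and selected users answer with updates computed from their own data. Users differ in the amount and distribution of these data, which has motivated methods such as FedProx [3]. In a wireless cell they also differ in link quality, and many of their packets fail.

One line of research drops the failed packets. The authors in [4] optimize user selection and power under packet errors, and those in [5] remove the resulting bias by inverse-probability weights. Zheng *et al.* [1] prove the convergence of FedProx with such weights. They choose users and powers to maximize a number of *effective participating users* under resource-block and energy budgets. They exclude retransmissions because of their latency, and they leave retransmission mechanisms and multi-packet updates as future work.

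Another line retransmits. The work in [6] studies the training time when packets are repeated until they are received. Hybrid automatic repeat request (HARQ) is usually designed for throughput [7] or for age of information [8]. These works do not identify the shortest possible training time, so they cannot tell which criterion suits learning.

Optimization theory answers this question when updates arrive without delay. Recursive variance reduction [10] finds a stationary point of a sum of $N$ smooth losses with $O(N+\sqrt N L\Delta/\epsilon)$ gradients. Partial participation is treated in [12], [13]. A matching lower bound for individually smooth losses was recently proved in [19]. Stored updates are reused in [14], whose optimality result concerns gradient noise. Fixed and random computing delays are studied in [15] and [16], where every worker can access the same data.

Retransmissions combine private data with a random delay that the scheduler controls. A small move of the model can be tracked with few replies, but they must arrive quickly. A large move needs many replies, but it can wait for them. Packets of different ages therefore do different jobs and compete for the same channel. The main contributions are the following:

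- We define an age-dependent, worst-case version of the effective participation of [1]. We prove that it limits every randomized algorithm with any local first-order training.
- We give an aggregation rule and a transmission policy that attain this limit within a logarithmic factor on every heterogeneous network. With unrestricted payloads, evaluating gradients along a predicted trajectory removes the logarithm for identical links with any mechanism, and for arbitrary links with packet dropping.
- We derive closed forms, tight up to constants, for Chase combining and segmented updates.
- We exhibit a two-segment network on which every fixed retransmission limit slows training by $\Omega(N^{1/8})$, whereas the optimal slowdown is $\Theta(\sqrt{\log N})$.

Several ingredients are borrowed. The aggregation builds on nested variance reduction [11], and serving the youngest packet first comes from status updating [9]. Predicting the model to offset staleness appears in [21], and our analysis of it uses a classical square-function estimate [22]. The converse builds on the chains of [18], the two-group relay of [20], and the weak hiding of directions in [19].

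Section II describes the system. Section III analyzes the aggregation and states the main theorem. Section IV constructs the transmission policy, and Section V treats standard mechanisms. Section VI concludes, and the Appendix proves the converse. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## II. System Description

### A. System Model

A BS serves $N$ users over a reliable, unrestricted downlink. Users do not hear each other. In each round, the BS selects at most $K$ users and tells each to transmit one packet, either a new one or one sent before.

A new packet receives a *mode* $P$ from a finite set, for example a power level or a sequence of power levels. Its content is fixed from then on. A packet of user $k$ in mode $P$ is decoded at its $\tau$-th transmission. The variable $\tau\in\{1,2,\dots,\infty\}$ is drawn independently for each packet, with
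$$G_{k,P}(u)=\Pr(\tau\le u).$$
Until decoding, only the failures are observed. Packets may be suspended, resumed or abandoned. Every user has a mode with $\Pr(\tau<\infty)>0$.

The $u$-th transmission costs energy $e_{k,P}(u)\in[0,E_{\max}]$, where the first one includes the training energy. At most $E_{\max}$ may be spent per round.

Three examples will be used. Let $\beta$ be the ratio of the decoding threshold to the mean signal-to-noise ratio (SNR). Under Rayleigh fading, one transmission fails with probability $q=1-e^{-\beta}$.

1. *Dropping*, as in [1]: $\tau=1$ with probability $1-q$, and $\tau=\infty$ otherwise.
2. *Chase combining*: the BS adds the SNRs of independently faded copies, so $\tau=1+\mathrm{Poisson}(\beta)$.
3. *Segmentation*: an update consists of $M$ segments, each repeated until it is received, and it is usable only when complete. Then $\tau$ is a sum of $M$ independent geometric variables with success probability $1-q$.

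### B. Learning Task

The global loss is
$$f(w)=\sum_{k=1}^Np_kF_k(w),\qquad w\in\mathbb R^d,\qquad \sum_kp_k=1.$$
We write $p(A)=\sum_{k\in A}p_k$, $p_{\min}=\min_kp_k$ and $\kappa=\ln(2/p_{\min})$.

**Assumption 1.** *Each $\nabla F_k$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $0<p_k\le1/2$ for all $k$.*

Neither convexity nor bounded dissimilarity is assumed. The BS and the users run arbitrary randomized programs and know the network parameters. User $k$ accesses $F_k$ through values and gradients at adaptively chosen points. The number of such calls may be any polynomial in $d$, which covers FedProx with any fixed number of local epochs.

**Definition 1.** *$T^*$ is the least number of rounds after which some algorithm outputs, at the BS, a point with $\|\nabla f\|^2\le\epsilon$ with probability at least $2/3$. This must hold in every dimension and for all losses satisfying Assumption 1. Packets are* long*: they may contain anything their sender knows. $T^*_{\rm s}$ is the same quantity for* short *packets, which contain one gradient or one difference of two gradients.*

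Clearly $T^*\le T_{\rm s}^*$. Short packets are the practical case. Allowing long packets makes the converse stronger.

### C. Transmission Plans

A packet with *limit* $D$ is abandoned after $D$ failures. Its mean number of transmissions and its mean energy are
$$\ell_{k,P}(D)=\sum_{u=1}^D\Pr(\tau\ge u),\qquad \bar e_{k,P}(D)=\sum_{u=1}^De_{k,P}(u)\Pr(\tau\ge u).$$
A *plan* is a finitely supported array $x_{k,P,D}\ge0$. It gives the number of packets of each type started per round, and it satisfies
$$\sum_{P,D}x_{k,P,D}\,\ell_{k,P}(D)\le1\quad\text{for all }k, \tag{1a}$$
$$\sum_{k,P,D}x_{k,P,D}\,\ell_{k,P}(D)\le K,\qquad \sum_{k,P,D}x_{k,P,D}\,\bar e_{k,P}(D)\le E_{\max}. \tag{1b}$$
The rate at which user $k$ delivers packets within at most $u$ transmissions is
$$\Lambda_k(u;x)=\sum_{P,D}x_{k,P,D}\,G_{k,P}(\min\{D,u\}). \tag{2}$$

## III. Convergence Analysis and Problem Formulation

### A. Age-Layered Aggregation under Retransmissions

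The method runs in *slots*, in each of which every user transmits at most once. Section IV converts slots into rounds. Updates are organized in levels $j=0,\dots,J-1$.

*1) Transmission.* For short packets, choose arrays $x^{(j)}\ge0$ whose sum is a plan. Independently in each slot, each user is told to start at most one packet. User $k$ starts a packet with level $j$, mode $P$ and limit $D$ with probability $x^{(j)}_{k,P,D}/8$. Each user then transmits its youngest unfinished packet, if any.

For long packets, starts are drawn in the same way from one plan $x$, and each packet serves all levels. In this case we put $x^{(j)}=x$.

User $k$ is *heard at level $j$* in a window of consecutive slots if one of its packets serving level $j$ is both started and decoded in that window. Older packets never delay younger ones. This event therefore depends only on the packets that user $k$ starts in the window. Let $\pi_{k,j}$ be its probability for a window of length $2^j$.

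*2) Aggregation.* An *epoch* consists of the slots $t=0,\dots,2^J-1$. It begins at a point $w_0$ where the BS knows $\nabla f(w_0)$. Put $w_t=w_0$ for $t<0$.

At slot $t$, level $j$ uses the window of length $2^j$ that begins at
$$a_j(t)=2^j\big(\lfloor t/2^j\rfloor-3\big).$$
These windows end before $t$. They are also disjoint and ordered, because
$$a_{j+1}(t)+2^{j+1}\le t-2^{j+2}<a_j(t). \tag{3}$$
For $0\le j\le J$, define the reference points
$$y_{j,t}=\begin{cases}w_{a_j(t)}&\text{for short packets},\\ 2w_{t-2^{j+2}}-w_{t-2^{j+3}}&\text{for long packets}.\end{cases} \tag{4}$$
The second choice is a linear prediction of $w_t$. Let
$$d_{k,j,t}=\nabla F_k(y_{j,t})-\nabla F_k(y_{j+1,t}).$$
A level-$j$ packet carries $d_{k,j,t}$ for all $t$ that use the window in which the packet starts. By (3), the required points are known when the window begins. For short packets these vectors all coincide, so one vector suffices. If $a_j(t)<0$, then $d_{k,j,t}=0$ and no packet is needed.

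Let $Z_{k,j,t}$ indicate that user $k$ is heard in this window. Choose a set $O_j$ of users to ignore at level $j$, containing every user with $\pi_{k,j}=0$. The update is
$$\hat g_t=\nabla f(w_0)+\sum_{j=0}^{J-1}\sum_{k\notin O_j}p_k\frac{Z_{k,j,t}}{\pi_{k,j}}\,d_{k,j,t},\qquad w_{t+1}=w_t-\gamma\hat g_t. \tag{5}$$

### B. Convergence under Retransmissions

**Lemma 1.** *(Delivery) Let $u\ge1$ and $W\ge4u$ be integers, and put*
$$n=W\min\{\Lambda_k(u;x^{(j)}),1/u\}.$$
*User $k$ is heard at level $j$ in a window of length $W$ with probability at least $1-e^{-n/80}$. In particular, for $W=2^j$,*
$$1/\pi_{k,j}-1\le C\min\{n^{-1},n^{-6}\}. \tag{6}$$

*Proof.* Write $\Lambda=\Lambda_k(u;x^{(j)})$ and consider a block of $4u$ slots. With probability at least $1-e^{-u\Lambda/4}$, a level-$j$ packet with $\tau\le\min\{D,u\}$ starts in the first half of the block. Take the first such packet.

By (1a), the packets that user $k$ starts later in the block need at most $u/2$ transmissions in conditional mean. With probability at least $1/2$, they need at most $u$. The chosen packet is then decoded within the block.

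Each block thus succeeds with probability at least $\frac1{10}\min\{u\Lambda,1\}$. The window contains at least $W/(8u)$ independent blocks, which gives the claim. □

Define the scaled bias and noise of level $j$ by
$$B_j=2^jp(O_j),\qquad V_j^2=4^j\sum_{k\notin O_j}p_k^2\Big(\frac1{\pi_{k,j}}-1\Big),$$
and let
$$H=\begin{cases}1+\|B\|_1+\|V\|_2&\text{for short packets},\\ 1+\|B\|_2+\|V\|_\infty&\text{for long packets}.\end{cases} \tag{7}$$

**Lemma 2.** *(Descent) With $\gamma=c/(LH)$, each epoch satisfies*
$$\frac\gamma2\sum_{t=0}^{2^J-1}\mathbb E\|\nabla f(w_t)\|^2\le f(w_0)-\mathbb Ef(w_{2^J}). \tag{8}$$

*Proof.* With sums over the slots of the epoch, put
$$S=\sum_t\|w_{t+1}-w_t\|^2,\qquad \delta_j^2=4^{-j}\sum_t\|y_{j,t}-y_{j+1,t}\|^2.$$
For short packets, both points in $\delta_j$ are iterates at most $2^{j+3}$ slots old. The Cauchy–Schwarz inequality gives $\delta_j^2\le64S$.

For long packets, extend the iterates by constants on both sides and let $a=2^{j+2}$. Then
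$$y_{j,t}-y_{j+1,t}=2w_{t-a}-3w_{t-2a}+w_{t-4a}.$$
This sequence is obtained by filtering the increments. At a point $z$ of the unit circle, the gain of the filter is $|1-z^a|^2|2+z^a|/|1-z|$. With $\omega=|1-z|$, the squared gain divided by $4^j$ is at most
$$144\,\frac{\min\{a\omega,2\}^4}{(a\omega)^2}.$$
The sum of this expression over dyadic $a$ is bounded uniformly in $\omega$. Parseval's identity therefore gives the stronger estimate $\sum_j\delta_j^2\le CS$.

In both cases, $\sum_t\|w_t-y_{0,t}\|^2\le64S$. Since $y_{J,t}=w_0$, the error is
$$\hat g_t-\nabla f(w_t)=\big[\nabla f(y_{0,t})-\nabla f(w_t)\big]-\sum_j\sum_{k\in O_j}p_kd_{k,j,t}+\sum_j\sum_{k\notin O_j}p_k\Big(\frac{Z_{k,j,t}}{\pi_{k,j}}-1\Big)d_{k,j,t}.$$
Condition on the types and the variables $\tau$ of all packets started before slot $a_j(t)$. This fixes the vectors $d_{k,j,t}$ and, by (3), all terms of higher levels. The indicators $Z_{k,j,t}$ remain independent across $k$, with means $\pi_{k,j}$. The terms of the last double sum are therefore orthogonal in expectation. By smoothness and the triangle inequality,
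$$\sum_t\mathbb E\|\hat g_t-\nabla f(w_t)\|^2\le3L^2\,\mathbb E\Big[64S+\Big(\sum_jB_j\delta_j\Big)^2+\sum_jV_j^2\delta_j^2\Big]\le CL^2H^2\,\mathbb ES.$$
For $\gamma\le1/(2L)$, smoothness also gives
$$f(w_{t+1})\le f(w_t)-\frac\gamma2\|\nabla f(w_t)\|^2-\frac{\|w_{t+1}-w_t\|^2}{4\gamma}+\frac\gamma2\|\hat g_t-\nabla f(w_t)\|^2.$$
Sum over $t$ and take expectations. For small $c$, the error term is absorbed by $\mathbb ES/(4\gamma)$. □

### C. Problem Formulation

We now identify the quantity that a plan should maximize.

**Definition 2.** *A* test *is a pair $(u,\eta)$, where $u\ge0$ is an integer and $\eta\in[0,1]^N\setminus\{0\}$ satisfies*
$$\rho(\eta):=\sum_kp_k\sqrt{\eta_k}\ \ge\ \Big(\sum_{k:\eta_k>0}p_k^2\Big)^{1/2}. \tag{9}$$
*The value of a plan under a test, and its worst-case value, are*
$$\Phi(x;u,\eta)=\frac{(u+1)^{-1}+\sum_k\eta_k\Lambda_k(u;x)}{\rho(\eta)},\qquad \Phi(x)=\inf_{(u,\eta)}\Phi(x;u,\eta).$$

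The joint user selection, power allocation and retransmission problem is
$$\frac1\Gamma=\sup_x\ \Phi(x)\qquad\text{s.t. (1a), (1b)}. \tag{10}$$
The objective is concave and the constraints are linear. The test $u=0$, $\eta\equiv1$ shows that $\Gamma\ge1$. Every test has $p_{\min}\le\rho\le1$ and, by the Cauchy–Schwarz inequality, $\sum_k\eta_k\ge1$. Any plan that delivers packets of every user thus has positive value, so $\Gamma<\infty$.

**Theorem 1.** *(Optimal number of rounds) There is an absolute constant $c_0>0$ such that the following statements hold whenever $\epsilon\le c_0p_{\min}L\Delta/\kappa$.*

*(a) On every network,*
$$T^*\ge c\,\Gamma\,\frac{L\Delta}{\epsilon}.$$

*(b) On every network,*
$$T^*_{\rm s}\le C\kappa\,\Gamma\,\frac{L\Delta}\epsilon,\qquad T^*\le C\sqrt\kappa\,\Gamma\,\frac{L\Delta}\epsilon.$$

*(c) We have $T^*\asymp\Gamma L\Delta/\epsilon$ in each of two cases: all users have the same weights, decoding laws and energy costs; or the users are arbitrary and $\tau\in\{1,\infty\}$ for all packets.*

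Part (a) is proved in the Appendix, and parts (b) and (c) in Section IV. The condition on $\epsilon$ is assumed from now on.

**Remark 1.** *Under dropping, $\sum_k\eta_k\Lambda_k(u;x)$ with $u\ge1$ is the time average of the effective participation in [1, eq. (15)]. Theorem 1 shows that this quantity governs the optimal speed after three changes. The importance weights are worst-case, they are normalized by $\rho(\eta)$, and packets are counted separately for each age bound $u$.*

## IV. Joint User Selection, Power Allocation and Retransmission Control

Fix a plan $x^\circ$ with $\Phi(x^\circ)\ge1/(2\Gamma)$, and put $n_k(u)=u\Lambda_k(u;x^\circ)$. Testing with the indicator of user $k$ gives
$$n_k(u)\ge1\qquad\text{for all }u\ge4\Gamma/p_k. \tag{11}$$
Let $2^J$ be the least power of two that is at least $\kappa\Gamma/p_{\min}$.

### A. Method Summary

The method repeats two steps, starting from the origin.

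1. Run the transmission rule with plan $x^\circ$ and payload $\nabla F_k(w_0)$ until every user has been heard.
2. Run one epoch of (5). Its last iterate becomes the next $w_0$.

Unfinished packets are abandoned after each step. The output is a uniformly random iterate among those appearing in the sums (8).

**Lemma 3.** *The method meets the requirement of Definition 1 within $CHL\Delta/\epsilon$ rounds.*

*Proof.* Apply Lemma 1 with $u=\lceil4\Gamma/p_{\min}\rceil$ and use (11). For $W\ge4u$, Step 1 lasts more than $W$ slots with probability at most $Ne^{-W/(80u)}$. Since $N\le1/p_{\min}$, its mean length is at most $C2^J$.

By (8), $\lceil CHL\Delta/(2^J\epsilon)\rceil$ epochs give $\mathbb E\|\nabla f\|^2\le\epsilon/6$ at the output.

To realize a slot, give a transmission of energy $e$ the size $\max\{1/K,e/E_{\max}\}\le1$. Fill rounds of capacity one in order. A slot of total size $X$ takes at most $1+2X$ rounds, each of which respects both budgets. By (1b), the packets started in one slot have mean total size at most $1/4$, counting all their transmissions. By Wald's identity, the mean number of rounds is at most $3/2$ times the mean number of slots.

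Stop at six times this mean. Two applications of Markov's inequality give success with probability at least $2/3$ within
$$C\big(HL\Delta/\epsilon+\kappa\Gamma/p_{\min}\big)$$
rounds. Comparing this with Theorem 1(a) as $\epsilon\to0$ shows that $\Gamma\le CH$. The condition on $\epsilon$ then absorbs the second term. □

### B. User Selection by Water-Filling

**Lemma 4.** *Let $u\ge1$ be an integer and $U=\{k:n_k(u)<1\}$. There is a set $O\subseteq U$ such that*
$$\sum_{k\in U}p_k^2\ \le\ p(O)^2+\sum_{k\in U\setminus O}\frac{p_k^2}{n_k(u)}\ \le\ \frac{16\Gamma^2}{u^2}. \tag{12}$$

*Proof.* The first inequality holds for every $O\subseteq U$. Assume $U\ne\emptyset$, write $n_k=n_k(u)$, and set $\eta_k=0$ outside $U$.

If $\sum_Un_k\le1$, take $O=U$ and $\eta_k=1$ on $U$. Then $\rho=p(O)$.

Otherwise, put $\sqrt{\eta_k}=\min\{1,\mu p_k/n_k\}$ on $U$, with $\eta_k=1$ when $n_k=0$. Choose $\mu>0$ so that $\sum_Un_k\eta_k=1$. Let $O=\{k:\eta_k=1\}$ and $Y=\sum_{U\setminus O}p_k^2/n_k$. Then $\rho=p(O)+\mu Y$. Since $n_k\sqrt{\eta_k}\le\mu p_k$, we also have $1\le\mu\rho$. Hence
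$$\rho^2=\rho\,p(O)+\rho\mu Y\ge p(O)^2+Y.$$

In both cases, $\rho^2$ is at least the middle expression of (12), so $(u,\eta)$ is a test. Its value is at most $2/(u\rho)$ and at least $1/(2\Gamma)$. Thus $\rho\le4\Gamma/u$. □

### C. Allocation among Levels

*Proof of Theorem 1(b).* Let $j_k$ be the least $j\ge2$ with $n_k(2^{j-2})\ge1$, which exists by (11). Then
$$\sum_{k:j_k=i}p_k^2\le C\Gamma^24^{-i}. \tag{13}$$
This follows from (12) with $u=2^{i-3}$ when $i\ge3$, and from $\Gamma\ge1$ when $i=2$.

At levels with $2^j<4\Gamma$, ignore all users. These levels add at most $8\Gamma$ to $\|B\|_1$. Call the other levels *active*. Their number is $J_0\le C\kappa$. At an active level, take $O_j$ from Lemma 4 with $u=2^{j-2}$, so that $B_j\le16\Gamma$.

For short packets, put $x^{(j)}_{k,P,D}=\sigma_{k,j}\,x^\circ_{k,P,D}$ at the active levels, and zero at the others, where
$$\sigma_{k,j}=\begin{cases}1/(2J_0)&\text{if }j<j_k,\\ \frac17\,2^{-(j-j_k)/2}&\text{if }j\ge j_k.\end{cases}$$
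Each user's shares sum to at most one. Apply (6) with $u=2^{\min\{j,j_k\}-2}$ to obtain
$$\frac1{\pi_{k,j}}-1\le\begin{cases}CJ_0/n_k(2^{j-2})&\text{if }j<j_k,\\ C\,8^{-(j-j_k)}&\text{if }j\ge j_k.\end{cases} \tag{14}$$
By (12), the users with $j<j_k$ contribute at most $CJ_0\Gamma^2$ to $V_j^2$. By (13), the others contribute at most $C\Gamma^2\sum_{i\le j}2^{-(j-i)}\le C\Gamma^2$. Hence $H\le C\kappa\Gamma$.

For long packets, use $x=x^\circ$. Then (14) holds without the factor $J_0$, so $\|V\|_\infty\le C\Gamma$ and $H\le C\sqrt\kappa\,\Gamma$. Lemma 3 gives both bounds. □

*Proof of Theorem 1(c).* Use long packets. If the users are identical, concavity allows us to average $x^\circ$ over their permutations. The set constructed in Lemma 4 then contains all users or none. By (12), it contains all users only if $2^j\le16\Gamma$. Thus $\|B\|_1\le C\Gamma$ and $H\le C\Gamma$.

If $\tau\in\{1,\infty\}$, then $n_k(u)$ is proportional to $u$, so $n_k(2^{j-2})\ge2^{j-j_k}$. Take $O_j=\emptyset$ at all active levels. By (13), the users with $j<j_k$ now contribute at most
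$$C\,4^j\sum_{i>j}2^{i-j}\,\Gamma^24^{-i}\le C\Gamma^2$$
to $V_j^2$. Again $H\le C\Gamma$. □

## V. Standard Retransmission Mechanisms

### A. Settings

In this section, $p_k=1/N$, $K\le N$, and energy is unconstrained. All users have one mode, with the same law $G$. Their data remain arbitrary.

Write $\Lambda=\sum_k\Lambda_k$. For real $m\in[1,N]$, the weights $\eta_k=1/m$ form a test with value
$$\frac{\sqrt m}{u+1}+\frac{\Lambda(u)}{\sqrt m}. \tag{15}$$
For a plan that treats all users alike, these tests suffice. Indeed, every test has $\sum_k\eta_k\ge\max\{N\rho^2,1\}$, so its value is at least (15) with $m=\min\{N,\rho^{-2}\}$.

### B. Throughput and the Luckiest Packet

Let $\bar\tau=\mathbb E\tau$ and
$$\theta=\min\{u:G(u)\ge1/(2K)\}.$$
The quantity $\theta$ is the typical decoding time of the luckiest among $K$ packets.

**Corollary 1.** *Suppose that $\bar\tau<\infty$ and*
$$G(2u)\ge5G(u)\quad\text{for all integers }1\le u\le\bar\tau/40. \tag{16}$$
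*Then*
$$T^*\asymp T^*_{\rm s}\asymp\Big(\theta+\frac{\sqrt N\,\bar\tau}K\Big)\frac{L\Delta}\epsilon.$$
*For dropping, the same holds with the factor $1+\sqrt N/(K(1-q))$.*

*Proof.* We first bound $\Gamma$ from below. Every plan has $\Lambda(u)\le K\max_{D\le u}G(D)/\ell(D)$.

For $D\le\bar\tau/40$, repeated use of (16) gives $G(D)\le\min\{1/5,40D/\bar\tau\}$. Hence, for all $D$, we have $\ell(D)\ge\frac45\min\{D,\bar\tau/40\}$ and $G(D)/\ell(D)\le50/\bar\tau$. Taking $m=N$ and $u\to\infty$ in (15) yields $\Gamma\ge\sqrt N\bar\tau/(50K)$.

Markov's inequality gives $G(\lfloor2\bar\tau\rfloor)\ge1/2$, so $\theta\le2\bar\tau$. Given $D<\theta$, double it until it is at least $\theta/80$. It stays below $\theta$, and $G(D)/D$ does not decrease. Thus $G(D)/D\le40/(K\theta)$. Since $\ell(D)\ge D/2$, we get $\Lambda(\theta-1)\le80/\theta$. Taking $m=1$ yields $\Gamma\ge\theta/81$.

For the upper bound, let $j_0$ be the least $j$ with $2^{j-2}\ge\theta$, and let $j_1=\lceil\log_2(N\bar\tau/K)\rceil$. Ignore everyone below level $j_0$ and no one from $j_0$ on. Then $\|B\|_1\le8\theta$. At level $j\ge j_0$, give each user the start rate $\sigma_jK/(ND_j)$ with limit $D_j$, where
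$$D_j=\min\{2^{j-2},\lfloor2\bar\tau\rfloor\},\qquad \sigma_j=\frac{0.9^{\,j-j_0}+0.9^{|j-j_1|}}{29}.$$
The shares sum to at most one, so these rates form a plan. By (6) with $u=D_j$,
$$V_j^2\le\frac{C4^j}N\min\{n_j^{-1},n_j^{-6}\},\qquad n_j=\frac{2^j\sigma_jKG(D_j)}{ND_j}.$$

If $D_j=2^{j-2}$, then (16) applies to all but at most six of the doublings from $2^{j_0-2}$ to $D_j$. Therefore $KG(D_j)\ge c\,5^{j-j_0}$, and $V_j^2\le C\theta^2(8/9)^{j-j_0}$.

Otherwise, $n_j\ge c\,0.9^{|j-j_1|}2^{j-j_1}$, and $V_j^2\le C(N\bar\tau^2/K^2)\,1.8^{-|j-j_1|}$. Summing both geometric series gives $H\le C(\theta+\sqrt N\bar\tau/K)$, and Lemma 3 applies.

For dropping, the lower bound follows from $\Gamma\ge1$ and $\Lambda\le K(1-q)$. For the upper bound, repeat the second case with $j_0=2$, $D_j=1$, and $1/(1-q)$ in place of $\bar\tau$. □

Table I lists the consequences.

**TABLE I. Optimal number of rounds divided by $L\Delta/\epsilon$, up to constants**

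| Mechanism | Slowdown |
|---|---|
| Dropping | $1+\sqrt N e^{\beta}/K$ |
| Chase combining, $\beta\le\ln K$ | $1+\sqrt N(1+\beta)/K$ |
| Chase combining, $\beta\ge2\ln(2K)$ | $\beta\,(1+\sqrt N/K)$ |
| $M\ge3$ segments | $M+\frac M{1-q}\big(K^{-1/M}+\sqrt N/K\big)$ |

For Chase combining, $u\le(1+\beta)/40$ implies $\beta\ge39u$. The ratio of consecutive Poisson probabilities gives $G(u+1)\ge(\beta/u)G(u)$, so (16) holds. If $\beta\le\ln K$, then $\theta=1$. If $\beta\ge2\ln(2K)$, the Chernoff bound $\Pr(\tau-1\le\beta/10)\le e^{-0.66\beta}$ gives $\theta\asymp\beta$.

For segmentation, put $s=1-q$, so that $\bar\tau=M/s$. We have $G(u)=0$ for $u<M$, and
$$\binom uMs^M(1-s)^u\le G(u)\le\binom uMs^M. \tag{17}$$
For $M\le u\le\bar\tau/40$, this gives $G(2u)/G(u)\ge2^Me^{-M/10}\ge5$. It also gives $\theta\ge\max\{M,\,M(2K)^{-1/M}/(es)\}$. Conversely, if $K^{-1/M}\le1/2$, then $\lceil2K^{-1/M}/s\rceil$ attempts per segment suffice with probability at least $1/K$. Otherwise, $\theta\le2M/s$ is already of the stated order.

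**Remark 2.** *Under (16), the mean decoding time alone decides the speed when $K\le\sqrt N$. With more resource blocks, the lower tail of $\tau$ can take over. For example, let $K=N$ and $q=1-1/N$. Dropping costs a factor $\sqrt N$, and a typical Chase-combined packet takes about $\ln N$ rounds. Yet Chase combining with (5) trains within a constant factor of the error-free speed. Lucky packets track the recent moves of the model, while slow packets correct the older ones.*

### C. Effect of a Fixed Retransmission Limit

A protocol has *fixed limit* $D\le\infty$ if a user starts a new packet only after its previous one has been decoded or sent $D$ times. This includes dropping and persistent retransmission. For restarting a single random job with a known law, some fixed limit is always optimal [17]. In FL, every fixed limit can be far from optimal.

**Corollary 2.** *Let $K=N\ge16$, with $M=2$ segments and $1-q=N^{-1/2}$. Then*
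$$T^*\asymp\sqrt{\log N}\,\frac{L\Delta}\epsilon,\qquad T^*_{\rm s}\le C\log N\,\frac{L\Delta}\epsilon.$$
*Every algorithm with a fixed limit needs at least $cN^{1/8}L\Delta/\epsilon$ rounds.*

*Proof.* Put $D'=\min\{D,\sqrt N\}$. By (17) and $\bar\tau=2\sqrt N$, we have $\ell(D)\asymp D'$, $G(u)\asymp u^2/N$ for $2\le u\le\sqrt N$, and
$$\frac{N\,G(\min\{D,u\})}{\ell(D)}\le C\,\frac{\min\{u,D'\}^2}{D'}. \tag{18}$$

Let each user spend half of its time on the limit $\lfloor\sqrt N\rfloor$ and divide the rest evenly among the dyadic limits in $[2,\sqrt N]$. Then $\Lambda(u)\ge cu/\log N$ for $2\le u\le\sqrt N$, and $\Lambda(u)\ge c\sqrt N$ for larger $u$. Expression (15) is thus always at least $c/\sqrt{\log N}$.

Conversely, (18) shows that every plan satisfies $\sum_{u\text{ dyadic}}\Lambda(u)/u\le C$. Some dyadic $u\in[N^{1/4},N^{1/2}]$ therefore has $\Lambda(u)\le Cu/\log N$. With $m=u^2/\ln N$, expression (15) is at most $C/\sqrt{\log N}$. Hence $\Gamma\asymp\sqrt{\log N}$, and Theorem 1 gives the first two claims.

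Now consider a successful $T$-round algorithm with fixed limit $D$. By Wald's identity, each user starts at most $(T+2\sqrt N)/\ell(D)$ packets in expectation. Theorem 1(a) gives $T\ge c\sqrt N$. The delivery rate $\Lambda(u)$ of the algorithm is therefore bounded by the right side of (18).

If $D'\ge N^{3/8}$, take $u=\lfloor N^{1/8}\rfloor$ and $m=1$. Otherwise, take $u=m=N$. In either case (15) is at most $CN^{-1/8}$. Lemma 5 in the Appendix, applied to this single test, completes the proof. □

## VI. Conclusion

We characterized the number of rounds that non-convex FL needs when failed packets may be retransmitted. It is governed by the concave program (10), which depends on how many packets of each age every user delivers. A near-optimal scheme may have to use many retransmission limits at once, assigning each to a different time scale of the model's motion.

A logarithmic gap remains for general networks, namely $\kappa$ for short packets and $\sqrt\kappa$ for long ones. The results are worst-case over high-dimensional losses with exact local gradients and unrestricted dissimilarity. As in [1], an update is indivisible. Compression, the use of partially received updates, and scheduling based on soft channel information are not covered.

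## Appendix: Proof of Theorem 1(a)

**Lemma 5.** *Let $(u_i,\eta_i)$ be finitely many tests, with positive weights $\nu_i$ summing to one. For every algorithm that meets Definition 1 in $T$ rounds, there is a plan $x$ with limits at most $T$ such that*
$$T\sum_i\nu_i\,\Phi(x;u_i,\eta_i)\ge c\,L\Delta/\epsilon. \tag{19}$$
*Here $T\Lambda_k(u;x)$ is the expected number of packets of user $k$ decoded within $u$ transmissions, when the algorithm runs against a suitable random oracle.*

The lemma implies Theorem 1(a) as follows. The plans with limits at most $T$ form a compact polytope. Each of them has value below $2/\Gamma$ under some test. By compactness, finitely many tests suffice for the whole polytope. The values are affine in $x$, so the minimax theorem provides weights with
$$\sum_i\nu_i\Phi(x;u_i,\eta_i)\le2/\Gamma$$
throughout the polytope. Discard the tests of weight zero and apply (19).

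*Proof of Lemma 5.* We build one chain of losses for each test. A stage of the chain can be passed only after packets computed during that stage, with enough total weight, have been decoded. The final loss is the direct sum of the chains.

*Step 1: Hidden vectors.* Fix a test $(u,\eta)$, and write $\rho=\rho(\eta)$, $U=\{k:\eta_k>0\}$ and $\eta(S)=\sum_{k\in S}\eta_k$. Since $p_k\le1/2$, the users can be split into two groups $\mathcal N_1,\mathcal N_2$, each of weight at least $1/4$.

The chain has $R$ stages, and stage $r$ consists of the links $2r-1$ and $2r$. All vectors $\zeta$ below are independent with law $\mathcal N(0,I_n/n)$. User $k$ holds
$$g_{k,l}=\begin{cases}\mathbf 1\{k\in U\}\,(\sqrt{\eta_k}\,\zeta_l+\zeta_{k,l})&\text{for odd }l,\\ \rho\,\zeta_l^{(b)}/p(\mathcal N_b)&\text{for even }l\text{ and }k\in\mathcal N_b.\end{cases}$$
The *key* of link $l$ is $v_l=\rho^{-1}\sum_kp_kg_{k,l}$. By (9), $\mathbb E\|v_l\|^2\le2$, and $\mathbb E\|g_{k,l}\|^2\le16$. With probability tending to one as $n\to\infty$,
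$$\|v_l\|\le2,\qquad\|g_{k,l}\|\le5\qquad\text{for all }k,l. \tag{20}$$

Let $l$ be odd, and condition on $(g_{k,l})_{k\in S}$, where $\eta(S)<1/4$. By (9) and the Cauchy–Schwarz inequality, $\sum_{k\in S}p_k\sqrt{\eta_k}\le\rho/2$. The unobserved users therefore contribute $\zeta_l$ to $v_l$ with coefficient at least $1/2$, together with independent noise. The conditional covariance of $\zeta_l$ is $I_n/(n(1+\eta(S)))$. Hence $v_l$ is conditionally an isotropic Gaussian with covariance at least $I_n/(5n)$.

The same conclusion holds for an even link given one user's vector, because the other group's vector is independent of it. In either case, every point $z$ determined by the conditioning satisfies
$$\Pr(\|z-v_l\|\le2/5)\le\Pr(\chi_n^2\le4n/5)\le e^{-cn}. \tag{21}$$

*Step 2: One chain.* Let $\Psi:[0,\infty)\to[0,1]$ be smooth and non-increasing, equal to $1$ on $[0,1/5]$ and to $0$ on $[2/5,\infty)$. Let $\psi(z)=\varphi(\|z\|)z/\|z\|$, where $\varphi$ is a fixed smooth non-decreasing function with $\varphi(a)=a$ for $a\le3$ and $\varphi(a)=4$ for $a\ge5$. The first two derivatives of $\psi$ are bounded independently of $n$.

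For $z=(z_1,\dots,z_{2R})\in(\mathbb R^n)^{2R}$, put $\Psi_0=1$ and $\Psi_l=\Psi(\|z_l-v_l\|)$. Define
$$h_k(z)=\sum_{l=1}^{2R}\Big\{\rho(\|z_l\|-2)_+^2-\Psi_{l-1}\Big[\rho\big(18-\tfrac12\|\psi(z_l)\|^2\big)+\langle g_{k,l},\psi(z_l)\rangle\Big]\Big\}. \tag{22}$$
Assume (20). Each summand involves two adjacent blocks and has a gradient that is Lipschitz with an absolute constant. Thus $\nabla h_k$ is $C_0$-Lipschitz for an absolute constant $C_0$.

In $h=\sum_kp_kh_k$, the square bracket becomes $\rho A_l$, where
$$A_l=18+\tfrac12\|v_l\|^2-\tfrac12\|\psi(z_l)-v_l\|^2\in[0,20].$$
Consequently, $h(0)-\inf h\le40\rho R$. We also have
$$\|z_{2R}-v_{2R}\|>2/5\quad\Longrightarrow\quad\|\nabla h(z)\|\ge\rho/5. \tag{23}$$
To see this, take the first $l$ with $\|z_l-v_l\|>1/5$, so that $\Psi_{l-1}=1$. With $A_{2R+1}=0$, the part of $h/\rho$ that depends on $z_l$ is
$$(\|z_l\|-2)_+^2+\tfrac12\|\psi(z_l)-v_l\|^2-\Psi(\|z_l-v_l\|)A_{l+1}.$$
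If $\|z_l\|\le3$, differentiate in the unit direction of $z_l-v_l$. All three terms have non-negative derivatives, and that of the second exceeds $1/5$. If $\|z_l\|>3$, differentiate radially. The first term contributes at least $2$, the second is non-decreasing, and the third vanishes nearby. This proves (23).

*Step 3: The direct sum.* Take independent chains $h_k^{(i)}$ on separate variables $w^{(i)}$, one for each test. With $\rho_i=\rho(\eta_i)$, set
$$F_k(w)=\sum_i\frac{L\alpha_i^2}{C_0}\,h_k^{(i)}\Big(\frac{w^{(i)}}{\alpha_i}\Big),\qquad \alpha_i=\frac{10C_0\sqrt{\epsilon\nu_i}}{L\rho_i},\qquad R_i=\Big\lfloor\frac{\rho_iL\Delta}{4000\,C_0\,\epsilon}\Big\rfloor.$$
Since $\rho_i\ge p_{\min}$, we have $R_i\ge1$ when $c_0$ is small.

On the event (20), each $\nabla F_k$ is $L$-Lipschitz, and chain $i$ contributes at most $\nu_i\Delta$ to the initial gap. Assumption 1 thus holds. A chain that satisfies the premise of (23) contributes at least $4\epsilon\nu_i$ to $\|\nabla f\|^2$.

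*Step 4: A truncated execution.* For each chain, keep a current stage $r$, initially $1$, and a set $S$, initially empty. A user joins $S$ when one of its packets that was *started during the current stage* is decoded. If $\eta(S)\ge1/4$ at the end of a round, the stage is completed, $r$ increases by one, and $S$ is emptied. The pair $(r,S)$ is determined by the history of the BS.

Oracle calls take place between rounds, when $\eta(S)<1/4$. Call user $k$ *pivotal* if $\eta(S\cup\{k\})\ge1/4$. Its *reach* is $2r$ if it is pivotal, and $2r-1$ otherwise. The truncated oracle omits from (22) the terms $\Psi_{l-1}[\,\cdots]$ for which $l$ exceeds the caller's reach. Nothing is omitted from a completed chain.

Fix the internal randomness of the algorithm and the decoding times of all potential packets. These are independent of the hidden vectors. In the truncated execution, each party's history depends on an unfinished chain only through the following lists:

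- For the BS: all vectors of completed stages, and $(g_{k,2r-1})_{k\in S}$.
- For a non-pivotal user $k$: the list of the BS, and $g_{k,2r-1}$.
- For a pivotal user $k$: all vectors of links up to $2r-1$, and $g_{k,2r}$.

This holds by induction over time, simultaneously for all chains. Truncated answers and broadcasts respect the lists. A packet started in an earlier stage involves only completed stages. A packet of the current stage whose sender was non-pivotal at its start adds only $g_{k,2r-1}$, and its sender joins $S$. Finally, a pivotal user remains pivotal throughout the stage. Decoding a packet that it started while pivotal therefore completes the stage.

The lists only grow. Consequently, for each possible value of the pairs $(r,S)$, the event that this value is current at a given call is determined by the caller's list. On that event, so is the query point.

Call a rescaled query $z$ a *hit* if $\|z_l-v_l\|\le2/5$ for some link $l$ at or beyond the caller's reach. Treat the output of the BS as a query with reach $2r-1$. Each key in question is either covered by Step 1 or independent of the caller's list, so (21) applies.

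Take a union bound over calls, links and values of the pairs $(r,S)$. The number of calls is polynomial in $n$, and the other two counts do not depend on $n$. The probability of any hit thus tends to zero.

Without hits, the omitted terms vanish near every query, so the true and truncated executions coincide. Every unfinished chain then satisfies the premise of (23) at the output. If the output has $\|\nabla f\|^2\le\epsilon$, the unfinished chains have total weight at most $1/4$.

For large $n$, success, (20) and the absence of hits hold together with probability at least $1/2$. Let $X_i$ be the number of completed stages of chain $i$ in the truncated execution. Then
$$\sum_i\nu_i\,\frac{\mathbb EX_i}{R_i}\ge\frac38. \tag{24}$$

*Step 5: The execution defines a plan.* Fix $k$ and $P$. Let $Tb_u$ be the expected number of $u$-th transmissions of packets of this type. Given the past, such a transmission succeeds with probability $\Pr(\tau=u\mid\tau\ge u)$. Hence
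$$\tilde b_u=b_u/\Pr(\tau\ge u)$$
is non-increasing, where $0/0=0$, and $\tilde b_{T+1}=0$.

Put $x_{k,P,D}=\tilde b_D-\tilde b_{D+1}\ge0$. This array reproduces every rate $b_u$. It therefore reproduces the mean channel use, the mean energy and the delivery rates of the execution. The per-round constraints imply (1a) and (1b), so $x$ is a plan with the stated interpretation.

*Step 6: Counting stages.* At most $T/(u_i+1)$ completed stages of chain $i$ last more than $u_i$ rounds. In every other completed stage, packets of total $\eta_i$-weight at least $1/4$ are both started and decoded. Each of them uses at most $u_i$ transmissions, and no packet is counted for two stages of the same chain. Therefore
$$\mathbb EX_i\le\frac T{u_i+1}+4T\sum_k\eta_{i,k}\Lambda_k(u_i;x)\le4T\rho_i\,\Phi(x;u_i,\eta_i).$$
Since $R_i\ge\rho_iL\Delta/(8000\,C_0\epsilon)$, substituting into (24) gives (19). □
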